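# Exact Leave-One-Out Analysis of the Kernel SVM by Anchored Smoothing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wang and Zou (2022) showed that finitely many smoothed problems determine the kernel support vector machine (SVM) and its leave-one-out refits, but did not bound the total work in terms of the sample size $n$. We prove a finite smoothing principle with such a bound. All $n$ refits are computed exactly in $O(n^3+\sum_i k_i^3)$ operations, up to logarithmic factors, where $k_i\le n$ is a soft count of the observations disturbed by deleting observation $i$. This is the cost of one fit whenever $k_i=O(n^{2/3})$, and the eigenvalues of the kernel matrix do not enter. A second algorithm approximates all refits at the cost of one fit for every dataset, with only logarithmic dependence on the regularization parameter. For the Gaussian kernel in a high-dimensional model, we prove that $k_i=O_P(n^{2/3})$ and that $O(\log n)$ smoothing levels suffice.

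**KEYWORDS**
Cross validation; Interior point methods; Kernel learning; Leave-one-out analysis; Support vector machines

## 1. Introduction

The kernel SVM (Cortes and Vapnik 1995) is a standard classifier whose accuracy is usually assessed by cross-validation. For data $(y_j,\mathbf x_j)_{j=1}^n$ with $y_j=\pm1$, it solves

$$\min_{f\in\mathcal H_K}\left[\frac1n\sum_{j=1}^n(1-y_jf(\mathbf x_j))_++\lambda\|f\|^2\right],\tag{1}$$

where $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. Let $\hat f$ be the solution, and let $\hat f^{[-i]}$ be the solution with the $i$th summand removed. We study the cost of computing all of these refits. Cost means the number of real arithmetic operations, with ordinary matrix multiplication, and $\tilde O$ suppresses logarithmic factors. An interior point method needs $\tilde O(n^3)$ operations for one fit, so refitting from scratch needs $\tilde O(n^4)$.

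For ridge regression, the formula of Golub, Heath, and Wahba (1979) removes the extra factor $n$. Wang and Zou (2022) pursued the same saving for the SVM. They proved that smoothing the hinge loss and then projecting gives the exact solution once the smoothing parameter is below a threshold $\delta^\star$. They also showed that the refits can share one matrix inverse at each smoothing level. Zhang et al. (2026) build on this method. However, each gradient step of each refit costs $O(n^2)$, and the number of steps is not bounded in terms of $n$. The dependence of the number of smoothing levels on $n$ was left open.

Other methods leave a similar gap. The span formula of Vapnik and Chapelle (2000) is exact when the remaining support vectors keep their roles. Decremental learning (Cauwenberghs and Poggio 2000) allows changes, but performs a matrix update at every breakpoint of a parametric path; the related regularization path can have exponentially many (Gärtner, Jaggi, and Maria 2012). Franc, Laskov, and Müller (2008) stop a refit once its predicted label is certain. Approximate leave-one-out methods (Wang et al. 2018; Rahnama Rad and Maleki 2020) are fast, but do not return the exact refits.

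We give three results.

1. Theorem 1 computes all refits exactly in $\tilde O(n^3+\sum_i k_i^3)$ operations. Each deletion may disturb about $n^{2/3}$ observations before the total exceeds the cost of one fit.
2. Theorem 2 places no condition on the $k_i$. In $\tilde O(n^3/\theta)$ operations it reduces the error bound of every warm-started refit by any factor $\theta$, for any $\lambda$. It also gives the exact leave-one-out error at the cost of one fit under a margin condition at the decision boundary.
3. Theorem 3 verifies $k_i=O_P(n^{2/3})$ in a Gaussian kernel model and gives a logarithmic bound there on the number of smoothing levels.

Section 2 collects the leave-one-out identities we need. Section 3 develops the algorithms, and Section 4 treats the example. All proofs are in the appendix.

## 2. The Leave-One-Out Lemma

Let $n\ge2$. As in Wang and Zou (2022), there is no intercept and the kernel matrix has full rank. Rescaling $K$ and $\lambda$ together, we take $K(\mathbf x_j,\mathbf x_j)\le1$. Put

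$$C=\frac1{2n\lambda},\qquad \phi_j=y_jK(\mathbf x_j,\cdot),\qquad Q_{jl}=\langle\phi_j,\phi_l\rangle .$$

Problem (1) minimizes $P(f)=\frac12\|f\|^2+C\sum_j(1-\langle\phi_j,f\rangle)_+$. Write $P_i$ for $P$ without its $i$th loss term. Then $\hat f=\sum_ja_j\phi_j$, with margins $\mathbf m=\mathbf{Qa}$, is characterized by

$$0\le a_j\le C,\qquad a_j=0\text{ if }m_j>1,\qquad a_j=C\text{ if }m_j<1.\tag{2}$$

Define $\mathbf a^{[-i]}$ and $\mathbf m^{[-i]}$ likewise, with $a_i^{[-i]}=0$. A partition of the observations into three sets is *valid* for a fit if $a_j=0$ on the first, $m_j=1$ on the second, and $a_j=C$ on the third.

*Lemma 1.*

(a) $\|\hat f-\hat f^{[-i]}\|\le C$.

(b) Let $\mathbf A=(\mathbf Q+\mathbf D)^{-1}$ for a positive diagonal matrix $\mathbf D$. Deleting row and column $i$ of $\mathbf Q+\mathbf D$ gives a matrix with inverse $\mathbf A_{-i,-i}-\mathbf A_{-i,i}\mathbf A_{i,-i}/A_{ii}$.

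(c) Fix a valid partition for $\hat f$. After $O(n^3)$ shared operations, a valid partition for $\hat f^{[-i]}$ that differs from it in $r$ observations yields $\hat f^{[-i]}$ in $O(n^2+r^3)$ operations.

These facts are classical. Part (a) is the usual stability bound (Bousquet and Elisseeff 2002), and (b) underlies the Golub–Heath–Wahba formula. Part (c) gives the cost of a refit when its partition is already known. The difficulty is to find that partition at a comparable cost.

## 3. The Anchored SVM Algorithm

### 3.1. Motivation

The *status* of observation $j$ records whether $a_j=0$, $0<a_j<C$, or $a_j=C$. We measure its distance from a change of status, and its movement when $i$ is deleted, by

$$d_j=\min\{a_j+(m_j-1)_+,\ C-a_j+(1-m_j)_+\},\qquad \Delta_{ij}=|a_j^{[-i]}-a_j|+|m_j^{[-i]}-m_j|.$$

The *disturbance* of deletion $i$ is

$$k_i=1+\inf_{t>0}\sum_{j\ne i}\left(\frac{\Delta_{ij}+t}{d_j+t}\right)^2.\tag{3}$$

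Letting $t\to\infty$ shows that $k_i\le n$. An observation that changes status contributes at least one. An observation with $\Delta_{ij}+t\ll d_j$ contributes little.

Smoothing the hinge loss perturbs observations whether or not the deletion affects them. We instead center the smoothing at the full fit, which we call the anchor. We will show that only $O(k_i)$ of the smoothed equations are then nonlinear at any time. The shared inverse handles all the others.

The construction is related to modified barriers (Polyak 1992), quadratic–logarithmic penalties (Ben-Tal and Zibulevsky 1997), and warm-started interior point methods (Yıldırım and Wright 2002). We also use the partial updating of Karmarkar (1984). Our contribution is to control both the number of Newton steps and the size of each step's linear system by the disturbance, which involves only the two exact fits.

### 3.2. Exact Finite Smoothing Principle With an Anchor

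Condition (2) asks for nonnegative vectors satisfying

$$\mathbf{Qa}-\mathbf 1=\boldsymbol\xi^+-\boldsymbol\xi^-,\qquad \mathbf a+\mathbf b=C\mathbf 1,\tag{4}$$

such that each pair $(a_j,\xi_j^+)$ and $(b_j,\xi_j^-)$ has a zero member. We treat such systems abstractly.

An $N$-dimensional affine set $\mathcal A\subset\mathbb R^N\times\mathbb R^N$ is *monotone* if $(\mathbf u-\mathbf u')^\top(\mathbf s-\mathbf s')\ge0$ for any two of its points. For a positive diagonal $\mathbf D$, the map $(\mathbf u,\mathbf s)\mapsto\mathbf h=\mathbf u+\mathbf{Ds}$ then satisfies

$$\|\mathbf D^{1/2}(\mathbf s-\mathbf s')\|\le\|\mathbf D^{-1/2}(\mathbf h-\mathbf h')\|.\tag{5}$$

It is therefore a bijection from $\mathcal A$ to $\mathbb R^N$. Let $\mathbf G_\mu$ be the matrix of the affine map that sends $\mathbf u/\mu+\mathbf s$ to $\mathbf s$.

For $s>0$, define

$$\rho(s)=\min(2s,1),\qquad e(s)=\frac{(1-2s)_+^2}{4s}.$$

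These functions, and products such as $\rho(\mathbf s)\mathbf r$, act coordinatewise. The smoothed problem at level $\mu$ is to find a point of $\mathcal A$ with $\mathbf s>0$ and

$$\mathbf u/\mu=\mathbf 1-\mathbf s+e(\mathbf s).\tag{6}$$

Equation $j$ is linear for $s_j\ge1/2$. It holds at the anchor $(u_j,s_j)=(0,1)$ for every $\mu$. To pass between levels we use the more general residual

$$\mathbf r=\mathbf u/\mu+\mathbf s-w\,e(\mathbf s)-\mathbf c,\qquad 1\le w\le1.1.$$

*Lemma 2.* Let a monotone set $\mathcal A$ contain $(\mathbf u^*,\mathbf s^*)\ge0$ with $\mathbf u^{*\top}\mathbf s^*\le\mu$, and put $k=1+\|\mathbf s^*-\mathbf 1\|^2$. Every point of $\mathcal A$ with $\mathbf s>0$ and $\|\rho(\mathbf s)\mathbf r\|\le1/16$ satisfies

$$\|\mathbf s-\mathbf 1\|^2+\mathbf u^{*\top}\mathbf s/\mu+e(\mathbf s)^\top\mathbf s^*=O(k+\|\mathbf c-\mathbf 1\|^2),$$

with an absolute implied constant.

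The first term bounds the number of nonlinear equations. The other two will identify the partition. Call a point of $\mathcal A$ *centered at $\mu$* if $\mathbf s>0$ and $\|\rho(\mathbf s)\mathbf r\|\le1/100$ for $w=1$ and $\mathbf c=\mathbf 1$.

*Lemma 3.* Let $\mu_l=1.1^{-l}\mu_0$ for $0\le l\le T$, and suppose the hypothesis of Lemma 2 holds at $\mu_T$. Suppose we are given the matrices $\mathbf G_{\mu_l}$ and a point $(\mathbf u,\mathbf 1)\in\mathcal A$ with $\|\mathbf u\|\le\mu_0/100$. Then a point centered at $\mu_T$ can be computed with $O(T\sqrt k)$ Newton steps and $O(T(N^2+k^3))$ operations. The value of $k$ need not be known.

A starting point need not exist in $\mathcal A$ itself. We obtain one by passing to the monotone set

$$\mathcal A^\varepsilon=\{(\mathbf u,\mathbf s+\varepsilon\mathbf u):(\mathbf u,\mathbf s)\in\mathcal A\}.$$

The next lemma shows that the conclusion is still exact for $\mathcal A$.

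*Lemma 4.* Let a monotone set $\mathcal A$ contain $(\mathbf u^*,\mathbf s^*)\ge0$ with $\mathbf u^{*\top}\mathbf s^*=0$, and put $k=1+\|\mathbf s^*-\mathbf 1\|^2$. Suppose all positive entries of this point lie in $[1/H,H]$, where $H\ge\max(N,2)$. There are $\varepsilon$, $\mu_0$ and $T=O(\log H)$, depending only on $H$, for which Lemma 3 applies to $\mathcal A^\varepsilon$ at cost $O(T(N^2+k^3))$. For its output, the set $Z=\{j:s_j<\sqrt{\mu_T}\}$ satisfies

$$s_j^*=0\ \ (j\in Z),\qquad u_j^*=0\ \ (j\notin Z),\qquad |Z|<k.$$

Coordinates with $u_j^*=s_j^*=0$ are allowed, so no nondegeneracy assumption is needed.

### 3.3. The Integrated Algorithm

In each pair of system (4), call $u$ a member that vanishes in the full fit. Call the other member $s$, and let $\hat s$ be its value in the full fit. For a floor $t>0$, rescale the pair by

$$(u,s)\longmapsto\big((\hat s+t)u,\ s/(\hat s+t)\big).\tag{7}$$

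The same labels and scales are used for every deletion.

Let $\sigma$ be the smallest positive value among $a_j$, $C-a_j$ and $|m_j-1|$, over the full fit and all refits, with $j$ ranging over the observations in the fit. Put

$$\chi=\max\{n,C,1/\sigma\},\qquad L=\log\chi.$$

The quantity $\sigma$ plays the role of the gap $\delta_0$ in Wang and Zou (2022).

**Algorithm 1** Anchored leave-one-out procedure

1. Compute $\hat f$ and carry out the shared step of Lemma 1(c).
2. For each power of two $t\in[\chi^{-2}/2,8\chi^2]$, invert one matrix $\mathbf Q+\mathbf D$ for the starting point and one for each smoothing level.
3. For each $i$, run the procedure of Lemma 4 for all floors $t$, giving them equal time. Obtain the required inverses from Lemma 1(b).
4. When the first run for $i$ ends, convert $Z$ to a partition and apply Lemma 1(c).

*Theorem 1.* For every dataset, every full-rank kernel matrix, and every $\lambda>0$, Algorithm 1 computes $\hat f,\hat f^{[-1]},\dots,\hat f^{[-n]}$ exactly. Each run uses $O(L)$ smoothing levels, and the total number of operations is

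$$O\Big(L^2\Big(n^3+\sum_{i=1}^nk_i^3\Big)\Big).$$

Any upper bound on $\chi$ may be used in its place. If none is known, the cost increases by a factor $O(\log^2(2+L))$.

The bound can be expressed through familiar quantities. Let $J=n^{-1}\sum_i\sum_{j\ne i}\Delta_{ij}^2$. Up to a factor of two, this is the average over $j$ of the summed squared jackknife deviations of $a_j$ and $m_j$.

*Corollary 1.* If $1\le M\le n$ and $\#\{j:d_j\le t\}\le M(1+nt)$ for all $t\ge0$, the cost in Theorem 1 is $O(L^2M^2(1+J)n^3)$.

### 3.4. A Guarantee for Arbitrary Disturbances

When the $k_i$ are of order $n$, Theorem 1 only matches refitting. A worst-case saving is still available. Let $\ell_i=(1-y_i\hat f^{[-i]}(\mathbf x_i))_+$ and $B_i=C\min(\ell_i,C)$. Lemma 1(a) gives

$$\big[P_i(\hat f)-\min P_i\big]+\big[P(\hat f^{[-i]})-\min P\big]=C\{\ell_i-(1-m_i)_+\}\le B_i.\tag{8}$$

Both brackets are nonnegative, so $B_i$ bounds the error of using $\hat f$ as the $i$th refit.

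*Theorem 2.* Fix $\epsilon>0$. After $\tilde O(n^3)$ shared operations, a randomized algorithm does the following for any $i$ and $\theta\in(0,1)$. In $\tilde O(n^2/\theta)$ operations, and with probability at least $1-n^{-3}$, it returns $\tilde f_i$ such that

$$\tfrac12\|\tilde f_i-\hat f^{[-i]}\|^2\le P_i(\tilde f_i)-\min P_i\le\theta B_i+\epsilon.$$

The suppressed factors are polynomial in $\log n$, $|\log\lambda|$, $|\log\theta|$ and $|\log\epsilon|$, and do not depend on the data.

On the scale of (1), the error is at most $\theta\ell_i/n+2\lambda\epsilon$. For comparison, take both $\lambda$ and the target error of order $1/n$. The bound for accelerated dual coordinate ascent (Shalev-Shwartz and Zhang 2016) is then $\tilde O(n^{7/2})$ for all refits, and it worsens polynomially as $\lambda$ decreases.

Our proof shows that every refit lies within one long interior point step of the central path of the full problem. It then takes that step with the matrix game solver of Carmon et al. (2020), without a new factorization.

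The leave-one-out error depends only on the signs of the held-out predictions. Stopping each refit once its sign is certain, as in Franc, Laskov, and Müller (2008), gives the following.

*Corollary 2.* Let $\gamma_i=|\hat f^{[-i]}(\mathbf x_i)|$. With probability at least $1-1/n$, the exact leave-one-out error is computed in

$$\tilde O\Big(n^3+\sum_i\min\{k_i^3,\ n^2C^2/\gamma_i^2\}\Big)$$

operations, where powers of $L$ are suppressed. In particular, suppose $C\le1$ and $\#\{i:\gamma_i\le t\}=O(nt^\beta)$ for $t\ge n^{-1/2}$. Then the cost is $\tilde O(n^{3+(1-\beta/2)_+})$, whatever the disturbances are.

## 4. A Gaussian Kernel Example

We now bound $k_i$ and $L$ from assumptions on the population alone. Let the observations be independent and identically distributed, with $\mathbf x_j\sim N(\mathbf 0,\mathbf I_p)$ and $p/n\to\kappa\in(0,\infty)$. The law of $y_j$ given $\mathbf x_j$ is arbitrary, provided each class has probability at least $\pi_0>0$. Take $K(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/p)$.

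*Theorem 3.* There is a constant $C_0=C_0(\kappa,\pi_0)$ such that, for each fixed $C\ge C_0$,

$$\max_ik_i=O_P(n^{2/3}),\qquad \Pr(\sigma\ge n^{-3})\to1.$$

Consequently, all $n$ exact refits are obtained in $O_P(n^3\log^2n)$ operations.

In this model a positive fraction of the observations lie on the margin, as the proof shows. The saving therefore does not come from having few support vectors.

The theorem also bears on the question of Wang and Zou (2022). Strong convexity of (1) shows that their threshold satisfies $\delta^\star\ge\min(\sigma,\lambda\sigma^2)$. With probability tending to one, their geometric sequence therefore passes the thresholds of the full fit and of all refits after $O(\log n)$ reductions.

## 5. Discussions

Anchoring makes the cost of an exact refit depend on how much the deletion changes the fit. The proof of Theorem 1 also covers $V$-fold cross-validation with $C$ held fixed, with one disturbance per fold. For a fold of size $m$, the block forms of Lemma 1(b) and (c) add $O(n^2m)$ operations per use, which sums to $O(n^3)$ over the folds.

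We have not proved that exact refits cost a single fit on every dataset. Theorem 1 gives that conclusion when $\sum_ik_i^3=O(n^3)$, while the unconditional Theorem 2 has a cost that grows with the accuracy. Closing this gap remains open. Our results concern the hinge loss in exact arithmetic, and we have not studied numerical stability or practical running times.

## Appendix: Technical Proofs

### A.1. Proof of Lemma 1

Write $\Delta$ for the change caused by deleting $i$. By (2), $\Delta a_j\Delta m_j\le0$ for $j\ne i$. Hence

$$\|\Delta f\|^2=\Delta\mathbf a^\top\Delta\mathbf m\le\Delta a_i\Delta m_i\le C\|\Delta f\|,$$

which proves (a). Part (b) is the block inverse formula.

For (c), let $E$ and $E'$ be the second sets of the two partitions, with $i\notin E'$. Since $\mathbf Q_{EE}$ is invertible, $\mathbf m=\mathbf{Qa}$ is equivalent to

$$(\mathbf a_E,\mathbf m_{E^c})=\mathbf T(\mathbf m_E,\mathbf a_{E^c})$$

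for a matrix $\mathbf T$ computed once. For the refit, the $j$th input of $\mathbf T$ is known when $j\notin E\triangle E'$, and the $j$th output is known otherwise. This leaves a square system of order at most $r+1$. It is nonsingular because $\mathbf Q_{E'E'}$ is. ∎

### A.2. Proof of Lemma 2

Put $\mathbf e=e(\mathbf s)$ and $R=\|\mathbf s-\mathbf s^*\|$. Monotonicity gives

$$\mathbf u^{*\top}\mathbf s/\mu\le1+(\mathbf c-\mathbf s+w\mathbf e+\mathbf r)^\top(\mathbf s-\mathbf s^*).\tag{9}$$

If $s_j\ge1/4$, then $\rho(s_j)\ge1/2$. If $s_j<1/4$, then $e_j\ge1/(16s_j)$, so

$$\frac{|s_j-s_j^*|}{\rho(s_j)}\le\frac12+\frac{s_j^*}{2s_j}\le|1-s_j|+8e_js_j^*.$$

Since $\|\mathbf s-\mathbf 1\|\le R+\sqrt k$, it follows that

$$\mathbf r^\top(\mathbf s-\mathbf s^*)\le\tfrac1{16}\big(3R+\sqrt k+8\mathbf e^\top\mathbf s^*\big).$$

Also $e_js_j=(1/2-s_j)_+^2\le(1-s_j)^2/4$, so $w\mathbf e^\top\mathbf s\le0.55(R^2+k)$. Substitution in (9) yields

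$$\mathbf u^{*\top}\mathbf s/\mu+\tfrac12\mathbf e^\top\mathbf s^*+0.45R^2\le1+0.55k+\tfrac1{16}\sqrt k+\big(\|\mathbf c-\mathbf s^*\|+\tfrac3{16}\big)R.$$

The last term is at most $R^2/4+O(k+\|\mathbf c-\mathbf 1\|^2)$. This proves the lemma. ∎

### A.3. Proof of Lemma 3

Set $\eta=1/100$. The given point is centered at $\mu_0$.

*Changing the level.* Let $(\mathbf u^0,\mathbf s^0)$ be centered at $1.1\mu$. At level $\mu$, use

$$\mathbf c=\mathbf 1+(w-1)(\mathbf 1-\mathbf s^0)$$

and lower $w$ from $1.1$ to $1$. At $w=1.1$ the residual is exactly $1.1$ times the old residual. We show below that one Newton step turns the bound $\|\rho(\mathbf s)\mathbf r\|\le2\eta$ into $\|\rho(\mathbf s)\mathbf r\|\le\eta$. Take one such step first. Then alternate a decrease of $w$ by

$$\min\left\{w-1,\ \frac{\eta}{1+\|\mathbf s-\mathbf 1\|+\|\mathbf s^0-\mathbf 1\|}\right\}$$

with one Newton step.

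We have $\partial\mathbf r/\partial w=-\{e(\mathbf s)+\mathbf 1-\mathbf s^0\}$ and $\rho(s)e(s)\le|1-s|$. Thus a decrease of $w$ adds at most $\eta$ to the residual norm.

Lemma 2, applied at the centered point, gives $\|\mathbf s^0-\mathbf 1\|^2=O(k)$. Applying it again gives $\|\mathbf s-\mathbf 1\|^2=O(k)$ at every iterate of the new level. These constants do not accumulate across levels. Each level therefore takes $O(\sqrt k)$ steps.

*The Newton step.* Maintain a vector $\bar{\mathbf s}$, initially $\mathbf 1$, with

$$|s_j-\bar s_j|\le\eta\bar\rho_j,\qquad \bar\rho_j=\rho(\bar s_j).$$

After each step, *refresh* any coordinate that violates this inequality by setting $\bar s_j=s_j$. The step is the displacement within $\mathcal A$ that solves

$$\Delta\mathbf u/\mu+\bar{\boldsymbol\rho}^{-2}\Delta\mathbf s=-\mathbf r.\tag{10}$$

Since $\rho$ is 2-Lipschitz, (5) gives

$$\|\Delta\mathbf s/\bar{\boldsymbol\rho}\|\le\|\bar{\boldsymbol\rho}\,\mathbf r\|\le2\eta/0.98\le2.05\eta.$$

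Throughout the step, $s_j$ stays within $3.05\eta\bar\rho_j$ of $\bar s_j$. It therefore stays positive, and $\rho(s_j)/\bar\rho_j\in[0.939,1.061]$.

The derivative of $s-we(s)$ is $1+w(\rho(s)^{-2}-1)$, which lies between $\rho(s)^{-2}$ and $1.1\rho(s)^{-2}$. Its average $\psi_j$ over the step thus satisfies $|\bar\rho_j^2\psi_j-1|\le1/4$. The new residual is

$$r_j^+=(\psi_j-\bar\rho_j^{-2})\Delta s_j.$$

Its weighted norm is at most $1.061\cdot\frac14\cdot2.05\eta<\eta$, as required.

*The cost of a step.* Let $W=\{j:s_j<3/4\}$ at the start of the step. Then $|W|=O(k)$. For $j\notin W$ we have $\psi_j=\bar\rho_j=1$, so $r_j^+=0$.

Except at the very first step, the residual in (10) is therefore an $O(k)$-sparse vector plus a multiple of $\mathbf 1-\mathbf s^0$. Write $\mathbf G=\mathbf G_\mu$ and compute $\mathbf G(\mathbf 1-\mathbf s^0)$ once per level. Each product $\mathbf{Gr}$ then costs $O(Nk)$, apart from the first, which costs $O(N^2)$.

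The diagonal matrix $\mathbf F=\operatorname{diag}(\bar\rho_j^{-2}-1)$ is supported on $S=\{j:\bar\rho_j<1\}\subseteq W$. Equation (10) becomes

$$(\mathbf I+\mathbf G_{SS}\mathbf F_{SS})\Delta\mathbf s_S=-(\mathbf{Gr})_S,\qquad \Delta\mathbf s=-\mathbf{Gr}-\mathbf G_{\cdot S}\mathbf F_{SS}\Delta\mathbf s_S.$$

The small matrix is nonsingular by (5). Compute its inverse at the start of each level in $O(k^3)$ operations. When one $\bar\rho_j$ changes, update the inverse in $O(k^2)$ operations by the Sherman–Morrison formula. An index enters or leaves $S$ with $F_{jj}=0$, when the matrix is block triangular, so this has the same cost. Given the inverse, a step costs $O(Nk+k^2)$.

*The number of updates.* If a refresh changes $\bar\rho_j$, then the old or the new $\bar s_j$ is below $1/2$. Hence $j\in W$ in every step since its previous refresh. Over those steps, $\sum|\Delta s_j|/\bar\rho_j>\eta$. On the other hand, each step satisfies

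$$\sum_{j\in W}|\Delta s_j|/\bar\rho_j\le2.05\eta\sqrt{|W|}=O(\eta\sqrt k).$$

There are consequently $O(Tk)$ updates in all. The total cost is $O(T(N^2+Nk^{3/2}+k^3))$, and $2Nk^{3/2}\le N^2+k^3$. ∎

### A.4. Proof of Lemma 4

We have $\|\mathbf u^*\|^2\le H^3$ and $k\le2H^3$. Take $\mu_T=c_0H^{-8}$ and $\varepsilon=\mu_TH^{-3}$, where $c_0\le1$ is a small absolute constant.

The point $(\mathbf u^*,\mathbf s^*+\varepsilon\mathbf u^*)$ lies in $\mathcal A^\varepsilon$ and is nonnegative. Its two parts have inner product at most $\mu_T$, and

$$1+\|\mathbf s^*+\varepsilon\mathbf u^*-\mathbf 1\|^2\le3k.$$

The unique point of $\mathcal A$ with $\mathbf s+\varepsilon\mathbf u=\mathbf 1$ supplies the starting point. By (5) with the roles of $\mathbf u$ and $\mathbf s$ exchanged, $\varepsilon\|\mathbf u-\mathbf u^*\|\le\sqrt{3k}$. Thus $\mu_0=O(H^2/\varepsilon)$ and $T=O(\log H)$ suffice.

Apply Lemma 2 to the final point. For an absolute constant $c_1\ge1$,

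$$u_j^*>0\ \Rightarrow\ s_j\le c_1\mu_TH^4,\qquad s_j^*>0\ \Rightarrow\ e(s_j)\le c_1H^4\ \Rightarrow\ s_j\ge\frac1{16c_1H^4}.$$

For small $c_0$, the threshold $\sqrt{\mu_T}$ lies strictly between these bounds. Finally, each $j\in Z$ contributes one to $\|\mathbf s^*-\mathbf 1\|^2$, so $|Z|<k$. ∎

### A.5. Proofs of Theorem 1 and Corollary 1

System (4) defines an affine set of dimension $2n$. Differences of its points satisfy

$$\Delta\mathbf a^\top\Delta\boldsymbol\xi^++\Delta\mathbf b^\top\Delta\boldsymbol\xi^-=\Delta\mathbf a^\top\mathbf Q\,\Delta\mathbf a\ge0,$$

so the set is monotone. The same holds with observation $i$ removed. Exchanging the members of a pair and applying (7) preserve monotonicity.

Every margin is at most $nC\le\chi^2$ in absolute value. Hence Lemma 4 applies with a common $H=\chi^{O(1)}$ for all deletions and floors. For the full fit itself, label the pairs arbitrarily and use $4\chi^2$ in place of $\hat s+t$. Then $k\le2n+1$, and the procedure below, ending with a direct linear solve, costs $O(Ln^3)$.

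*The floor.* The smaller of the two values $\hat s$ belonging to observation $j$ is $d_j$. Each member of its two pairs moves by at most $\Delta_{ij}$. The scaled solution of refit $i$ therefore satisfies

$$\|\mathbf s^*-\mathbf 1\|^2\le2\sum_{j\ne i}\left(\frac{\Delta_{ij}+t}{d_j+t}\right)^2.$$

Some floor on the grid makes this $O(k_i)$, for the following reasons. Changing $t$ by a factor of at most two changes each ratio by at most that factor. For $t\ge4\chi^2$, every ratio lies in $[1/2,2]$. If $t<\chi^{-2}$, raise it to $\chi^{-2}\le\sigma/n$. Ratios with $d_j=0$ do not increase, and those with $d_j\ge\sigma$ increase by at most $1/n$.

*The shared inverses.* Both $\mathbf G_\mu$ and the starting point are obtained by adding to (4) one linear equation per pair. The coefficients are positive and do not depend on $i$. Write these equations as

$$\xi_j^++\alpha_ja_j=h_j,\qquad \xi_j^-+\alpha_j'b_j=h_j'.$$

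Elimination gives

$$\{\mathbf Q+\operatorname{diag}(\boldsymbol\alpha+\boldsymbol\alpha')\}\mathbf a=\mathbf 1+\mathbf h-\mathbf h'+C\boldsymbol\alpha'.$$

There are $O(L)$ floors and $O(L)$ levels, so the shared inversions cost $O(L^2n^3)$. Lemma 1(b) then gives each matrix needed by a refit in $O(n^2)$ operations.

*Exact recovery.* Lemma 4 names a zero member of each pair. Put $j$ in the first set if $a_j$ is named. Otherwise put it in the third set if $b_j$ is named. In the remaining case $\xi_j^+=\xi_j^-=0$, and $j$ goes in the second set. This partition is valid.

Naming $u$ in every pair gives, by the same rule, a valid partition for the full fit. The two differ in at most $|Z|$ observations, so Lemma 1(c) completes the refit. The best floor finishes in $O(L(n^2+k_i^3))$ operations. Sharing time among the floors multiplies this by $O(L)$, and summing over $i$ gives the bound.

If $\chi$ is unknown, run the guesses $2^{2^l}$, $l\ge1$, with time shares proportional to $l^{-2}$. Accept the first collection of fits that passes (2). This check costs $O(n^3)$, and Theorem 1 follows.

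For the corollary,

$$\sum_j\frac{t^2}{(d_j+t)^2}=\int_0^\infty\#\{j:d_j\le v\}\frac{2t^2}{(v+t)^3}\,dv\le M(1+nt).\tag{11}$$

With $R_i^2=\sum_{j\ne i}\Delta_{ij}^2$, this gives $k_i\le1+2M(1+nt)+2R_i^2/t^2$ for every $t>0$. Optimizing in $t$ yields $k_i^3=O(M^3+M^2n^2R_i^2)$. Sum over $i$ and use $M\le n$. ∎

### A.6. Proofs of Theorem 2 and Corollary 2

We use two published results.

**(F1)** Consider minimizing $\mathbf c^\top\mathbf z$ over a polytope $\{\mathbf z:\mathbf{Az}\ge\mathbf b\}$ with $N$ inequalities. Suppose its diameter and $\|\mathbf c\|$ are at most $2^\Lambda$, and it contains a known ball of radius $2^{-\Lambda}$. For $\mu\in[2^{-\Lambda},2^\Lambda]$, path following with rank-one updates finds an interior point $\bar{\mathbf z}$ and a vector $\bar{\mathbf u}$ with

$$\mathbf A^\top\bar{\mathbf u}=\mathbf c,\qquad \mu/2\le\bar u_j(\mathbf A\bar{\mathbf z}-\mathbf b)_j\le3\mu/2,$$

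in $O(N^3(\Lambda+\log N))$ operations (Gonzaga 1989; Vaidya 1990; Nesterov and Nemirovskii 1994).

**(F2)** Suppose every row and column of an $N\times N$ matrix has Euclidean norm $O(1)$. Its zero-sum game can be solved to expected duality gap $\delta$ in $\tilde O(N^2+N/\delta)$ operations (Carmon et al. 2020, Tables 1 and 2).

*Step 1: a linear program.* By a Cholesky factorization of $\mathbf Q$, identify the span of the $\phi_j$ with $\mathbb R^n$, and write $\mathbf v$ for the coordinates of $f$. The full fit and all refits have norm at most $V=\sqrt{2nC}$.

We linearize $\|\mathbf v\|^2$ with the sawtooth approximation of Yarotsky (2017), in the manner of the polyhedral lifts of Ben-Tal and Nemirovski (2001). Write $v_l=V(2g_{l0}-1)$ and impose

$$0\le g_{lr}\le2\min(g_{l,r-1},1-g_{l,r-1})\quad(1\le r\le R),\qquad (1-\phi_j^\top\mathbf v)_+\le\xi_j\le3+V.$$

For $\mathbf z=(\mathbf g,\boldsymbol\xi)$, define the affine costs

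$$c(\mathbf z)=\frac{V^2}2\sum_l\Big(1-4\sum_{r=1}^R4^{-r}g_{lr}\Big)+C\sum_j\xi_j,\qquad c_i(\mathbf z)=c(\mathbf z)-C\xi_i.$$

Given $g_{l0}=g$, let $h_R(g)$ be the maximum of $\sum_r4^{-r}g_{lr}$. Then $h_0=0$ and

$$h_R(g)=\tfrac14\max\{g'+h_{R-1}(g'):0\le g'\le2\min(g,1-g)\}.$$

This recursion preserves order, contracts by $1/4$, and fixes $g(1-g)$. Hence $0\le g(1-g)-h_R(g)\le4^{-R-1}$.

Choose the least $R\ge1$ with $nV^24^{-R}\le\epsilon$. Every feasible point has $c\ge P(\mathbf v)$ and $c_i\ge P_i(\mathbf v)$. Every $\mathbf v$ with $\|\mathbf v\|\le V$ has a feasible lift at which both inequalities are tight to within $\epsilon$.

The polytope is bounded and has $N=O(nR)$ inequalities. At $g_{lr}=1/2$, $\xi_j=2$, every slack is at least $1/2$, so (F1) applies. Apply it for each power of two $\mu$ with $\epsilon\le N\mu\le2(C^2+\epsilon)$.

For each $\mu$, rescale the inequalities so that all slacks at $\bar{\mathbf z}$ equal one. Factor the rescaled constraint matrix, and compute the orthogonal projection $\boldsymbol\Pi$ onto its range. This shared work costs $\tilde O(n^3)$. With $\mathbf d=(\mathbf I-\boldsymbol\Pi)\mathbf 1$, the feasible slack vectors are exactly the nonnegative vectors in $\mathbf d+\operatorname{range}\boldsymbol\Pi$. Moreover,

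$$c(\mathbf z)-c(\bar{\mathbf z})=\sum_j\nu_j(s_j-1),\qquad \mu/2\le\nu_j\le3\mu/2.\tag{12}$$

*Step 2: locating the refit.* Put $B=B_i+\epsilon$. The algorithm tries every $\mu$ and keeps the output with the smallest $P_i$. It suffices to analyze a level with $B\le N\mu\le2B$.

Let $\mathbf z^*$ be the lift of $\hat f^{[-i]}$, with slack vector $\mathbf s^*$. By (8), $c(\mathbf z^*)\le\min P+B\le c(\bar{\mathbf z})+B$. Equation (12) then gives

$$\|\mathbf s^*\|_1\le5N.$$

Equation (12) also gives $c(\bar{\mathbf z})\le\min P+4B$. By strong convexity, the function represented by $\bar{\mathbf z}$ is within $\sqrt{8B}$ of $\hat f$. Lemma 1(a) now yields

$$C(\ell_i-\bar\xi_i)\le C\min\{\ell_i,\ C+\sqrt{8B}\}\le4B.$$

For the last inequality, use $C\ell_i\le B$ when $\ell_i\le C$, and $C^2\le B$ otherwise. Since $\min P\le\min P_i+C\ell_i$, we conclude that

$$\Gamma:=c_i(\bar{\mathbf z})-\min P_i\le8B.$$

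In $O(N^2)$ operations, write $c_i(\mathbf z)=c_i(\bar{\mathbf z})+\zeta\,\mathbf q^\top(\mathbf s-\mathbf 1)$, where $\zeta\ge0$ and $\mathbf q$ is a unit vector in the range of $\boldsymbol\Pi$. The slack vector $\mathbf 1-\mathbf q$ is feasible, so $\zeta\le\Gamma$.

*Step 3: a matrix game.* Put $\mathbf s^\circ=(1-\theta)\mathbf s^*+\theta\mathbf 1$ and $\tau^\circ=\mathbf q^\top\mathbf s^\circ\in[-5N,5N]$. For $|\tau|\le6N$, the matrix

$$\mathbf M_\tau=\begin{pmatrix}\mathbf d/N&\boldsymbol\Pi\\ \tau/N&-\mathbf q^\top\end{pmatrix}$$

has spectral norm at most eight. If $\tau\ge\tau^\circ+\theta$, it maps the probability vector proportional to $(N,\mathbf s^\circ)$ to a vector with all entries at least $\theta/(6N)$.

In that case (F2) finds, in $\tilde O(N^2/\theta)$ operations, a probability vector $(p_0,\mathbf p)$ whose image is strictly positive. Positivity can be checked directly. Markov's inequality and logarithmically many repetitions make the failure probability as small as required.

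Any such vector has $p_0>0$. Otherwise $\boldsymbol\Pi\mathbf p>0$ would be an unbounded feasible direction. Thus

$$\mathbf s=\mathbf d+N\boldsymbol\Pi\mathbf p/p_0$$

is feasible and satisfies $\mathbf q^\top\mathbf s<\tau$.

Bisect on $\tau\in[-6N,6N]$ to precision $\theta$. A success supplies a feasible point. Outside the failure event, an unsuccessful call implies $\tau<\tau^\circ+\theta$. We end with a feasible point satisfying $\mathbf q^\top\mathbf s\le\tau^\circ+2\theta$. Its cost is at most

$$(1-\theta)c_i(\mathbf z^*)+\theta c_i(\bar{\mathbf z})+2\theta\zeta\le\min P_i+\epsilon+24\theta B.$$

Rescaling $\theta$ and $\epsilon$ by constants proves the second inequality of Theorem 2. The first follows from strong convexity.

For the corollary, take $\epsilon=C^2/n$ and try $\theta=1/2,1/4,\dots$ while $\theta\ge1/n$. The prediction error is at most $2C\sqrt\theta$. Stop when $|\tilde f_i(\mathbf x_i)|$ exceeds this bound, which happens once $4C\sqrt\theta<\gamma_i$. If it never happens, then $k_i^3\le n^3=O(n^2C^2/\gamma_i^2)$. Running this procedure alongside the exact refit gives the first claim. For the second, sum $n^2\min(n,\gamma_i^{-2})$ over dyadic ranges of $\gamma_i$. ∎

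### A.7. Proof of Theorem 3

*Step 1: the kernel matrix.* Let $\mathbf X$ have rows $\mathbf x_j^\top$, and put $\mathbf D=\operatorname{diag}(\exp(-\|\mathbf x_j\|^2/p))$. Theorem 2.1 of El Karoui (2010), applied to the function $\exp(2t)$, states that

$$\big[\exp(2\mathbf x_j^\top\mathbf x_l/p)\big]_{jl}=(1+2/p)\mathbf{11}^\top+2\mathbf{XX}^\top/p+(\mathrm e^2-3)\mathbf I+o_P(1)$$

in spectral norm. Standard Gaussian bounds give $\|\mathbf X\|=O(\sqrt n)$ and $\max_j|\|\mathbf x_j\|^2/p-1|=o(1)$ with probability tending to one. Hence, with probability tending to one,

$$\mathbf K=\boldsymbol{\omega\omega}^\top+\mathbf R,\qquad \mathbf R=2\mathbf{DXX}^\top\mathbf D/p+\upsilon\mathbf I+o(1),\tag{13}$$

where $\upsilon=1-3\mathrm e^{-2}>1/2$ and $\omega_j=\mathrm e^{-1}+o(1)$ uniformly. In particular, $\mathbf R\succeq\mathbf I/2$ and $\|\mathbf R\|=O(1)$.

Consider also the two class sums $\sum_{y_j=\pm1}\mathbf x_j$. Their expected Gram matrix is at least $n(\pi_0p-\sqrt{2p})\mathbf I$. Since $\|\mathbb E[\mathbf x\,1\{y=\pm1\}]\|\le1$, each entry has variance $O(np^2+n^3+n^2p)=O(n^3)$. Its smallest eigenvalue is therefore at least a constant times $n^2$, with probability tending to one.

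Let $\mathcal G$ be the event that all these bounds hold, with fixed constants and deterministic $o(1)$ terms, and that each class has at least $\pi_0n/2$ members. We can choose it so that $\Pr(\mathcal G)\to1$. On $\mathcal G$ the bounds persist after any two observations are removed. Steps 2 and 3 take place on $\mathcal G$, and (14) and (15) hold for every fit omitting at most two observations.

*Step 2: the movement of a fit.* Condition (2) gives $\mathbf a^\top\mathbf{Qa}\le\mathbf 1^\top\mathbf a$. Together with $\mathbf Q\succeq\mathbf I/2$, this proves the first two bounds in

$$\|\mathbf a\|\le2\sqrt n,\qquad \|f\|^2\le2n,\qquad \mathbf 1^\top\mathbf a\ge c_1n.\tag{14}$$

For the third, recall that $\mathbf a$ maximizes $\mathbf 1^\top\mathbf a-\frac12\mathbf a^\top\mathbf{Qa}$ over the box. Test this objective at a vector that is a small positive constant on each class and is orthogonal to $(y_j\omega_j)_j$. Its value is at least $c_1n$, where $c_1\in(0,1)$ does not depend on $C\ge1$.

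By Cauchy–Schwarz, at least $c_1^2n/16$ coefficients are at least $c_1/2$. At most $16n/C^2$ exceed $C/2$. For $C\ge C_0$, at least $c_1^2n/32$ coefficients of the full fit therefore lie in $[c_1/2,C/2]$.

Delete observation $i$. Lemma 1(a) gives $\|\Delta\mathbf a\|^2\le2C^2$. All but $O(1)$ of the coefficients just found remain in $(0,C)$, and their margins do not change. With $\mathbf Y=\operatorname{diag}(y_j)$, (13) gives

$$\mathbf Y\Delta\mathbf m=(\boldsymbol\omega^\top\mathbf Y\Delta\mathbf a)\boldsymbol\omega+\mathbf{RY}\Delta\mathbf a.$$

The last term has norm $O(1)$, and the left side vanishes on a positive fraction of the coordinates. Hence $|\boldsymbol\omega^\top\mathbf Y\Delta\mathbf a|=O(n^{-1/2})$ and $\|\Delta\mathbf m\|=O(1)$. We have shown that

$$\max_i\sum_{j\ne i}\Delta_{ij}^2=O(1).$$

*Step 3: the slope of a fit.* Put $\boldsymbol\beta=\mathbf{DYa}$. We claim that

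$$\|\mathbf X^\top\boldsymbol\beta\|\ge c_2n\tag{15}$$

for a constant $c_2>0$. By (13) and (14), $m_j=y_j\omega_j\zeta+\upsilon a_j+\varepsilon_j$ for a scalar $\zeta$, where

$$\|\boldsymbol\varepsilon\|=O(\|\mathbf X^\top\boldsymbol\beta\|/\sqrt n)+o(\sqrt n).$$

By (2), $a_j$ is the projection of $(1-y_j\omega_j\zeta-\varepsilon_j)/\upsilon$ onto $[0,C]$. Dropping $\varepsilon_j$ changes this by at most $2|\varepsilon_j|$. Then replacing $\omega_j$ by $\mathrm e^{-1}$ changes it by $o(1)$. This is uniform in $\zeta$, because the projection is constant on each side of a bounded interval.

Thus $\boldsymbol\beta$ is within $O(\|\mathbf X^\top\boldsymbol\beta\|/\sqrt n)+o(\sqrt n)$ of a vector $\boldsymbol\beta^0$ that is constant on each class. The bound on the class sums gives $\|\boldsymbol\beta^0\|=O(\|\mathbf X^\top\boldsymbol\beta^0\|/\sqrt n)$. It follows that

$$\|\boldsymbol\beta\|=O(\|\mathbf X^\top\boldsymbol\beta\|/\sqrt n)+o(\sqrt n).$$

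By (14), $\|\boldsymbol\beta\|$ is at least a constant times $\sqrt n$. This proves (15).

*Step 4: few observations are near a change of status.* Take the full fit or one refit, fix an observation $j$ in it, and define $d_j$ from that fit. Let $\operatorname{prox}$ be the proximal map of $C$ times the sum of its other hinge losses. This map is nonexpansive, and the fit equals $\operatorname{prox}(a_j\phi_j)$. The function

$$\mathfrak m(a)=\langle\phi_j,\operatorname{prox}(a\phi_j)\rangle$$

is 1-Lipschitz and satisfies $\mathfrak m(a_j)=m_j$. For $t<C$, condition (2) gives

$$d_j\le t\quad\Longrightarrow\quad|\mathfrak m(0)-1|\le t\ \text{ or }\ |\mathfrak m(C)-1|\le t.\tag{16}$$

Condition on the other observations of the fit, and let $f_0=\operatorname{prox}(0)$ be their SVM. Suppose they satisfy (14), (15), and the norm bounds of Step 1. This event contains $\mathcal G$ and does not involve observation $j$. We treat both possible values of $y_j$, so that $\mathbf x_j$ remains standard Gaussian.

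With $\mathbf X$ and $\boldsymbol\beta$ now referring to $f_0$, write

$$\mathbf x_j=\mathbf x_\perp+\tau\mathbf v,\qquad \mathbf v=\mathbf X^\top\boldsymbol\beta/\|\mathbf X^\top\boldsymbol\beta\|,$$

where $\tau\sim N(0,1)$ is independent of $\mathbf x_\perp$. Outside an event of probability $O(n^{-10})$ for $\mathbf x_\perp$, we have $\|\mathbf x_j\|^2/p=1+o(1)$ and $\max_l|\mathbf x_l^\top\mathbf x_j|/p=o(1)$, uniformly for $|\tau|\le\log n$. Here $l$ ranges over the other observations. On this interval,

$$\frac{\partial f_0(\mathbf x_j)}{\partial\tau}=-\frac{2\tau}pf_0(\mathbf x_j)+\frac2p\exp(-\|\mathbf x_j\|^2/p)\sum_l\beta_l(\mathbf x_l^\top\mathbf v)\exp(2\mathbf x_l^\top\mathbf x_j/p).$$

The first term is $o(1)$ by (14). The sum equals $\|\mathbf X^\top\boldsymbol\beta\|+o(n)$. By (15), the derivative is at least a positive constant.

For $a\in\{0,C\}$, nonexpansiveness shows that $\mathfrak m(a)-y_jf_0(\mathbf x_j)$ is $2C$-Lipschitz in $\phi_j$. The feature map is $\sqrt{2/p}$-Lipschitz in $\mathbf x_j$. Hence $\mathfrak m(a)$ is monotone in $\tau$ on the interval, with difference quotients bounded away from zero. The density of $\tau$ is bounded, so (16) gives

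$$\Pr(d_j\le t,\ \mathcal G)=O(t+n^{-10}).\tag{17}$$

For $t\ge C$ this bound is trivial.

*Step 5: conclusion.* The number $\sigma$ is at least the minimum of $d_j$ over all fits. A union bound over $O(n^2)$ cases in (17) gives $\Pr(\sigma<n^{-3},\mathcal G)=O(1/n)$.

Finally, take $t=n^{-1/3}$ in (3). On $\mathcal G$, Step 2 gives

$$\max_ik_i\le O(n^{2/3})+2\sum_j\frac{t^2}{(d_j+t)^2}.$$

By (17) and the integral identity in (11), the last sum has expectation $O(n^{2/3})$ on $\mathcal G$. Markov's inequality gives $\max_ik_i=O_P(n^{2/3})$. Theorem 1, with the upper bound $n^3$ for $\chi$, completes the proof. ∎
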